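\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Optimality Proof for Adaptive Bandwidth Sharing Under a Gradient or Stepsize Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Adaptive Bandwidth-sharing and Scheduling (ABS) policy of George and Joseph lets wireless operators share timeslots for real-time video while coordinating only occasionally. Their main theorem states that, for a strictly feasible quality target, ABS meets its constraints and attains a Quality of Experience (QoE) within $O(1/V)$ of the best strictly feasible policy with static sharing, where $V$ is a parameter of ABS. The original proof takes eight lemmas and assumes that the gradients used by ABS are bounded. Under that assumption, we derive the theorem from one elementary inequality. The same inequality removes the assumption if the stepsize is a small enough multiple of $1/t$ at the $t$-th update, or of the reciprocal of a known horizon. Some such condition is necessary: we give a two-client system in which both the quality guarantee and the QoE guarantee fail for every fixed stepsize. Thus the theorem as printed, with a fixed stepsize and no gradient bound, is false.
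\end{abstract}

\begin{IEEEkeywords}
Bandwidth sharing, Quality of Experience, Real-time traffic, Virtual queues, Projected gradient descent
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{eal-time} video has to be served as it arrives, so an operator cannot postpone a local peak in demand. It can, however, borrow timeslots from another operator and repay them in a region where its own load is light. Renegotiating these loans in every period is costly. George and Joseph \cite{GJ} therefore proposed the ABS policy. It schedules packets in every period using virtual queues, and revises the loans once per \emph{hyperperiod} by a projected gradient step.

Theorem~1 of \cite{GJ} states that ABS meets all its constraints whenever the quality target is strictly feasible with static sharing, and that its QoE is within $O(1/V)$ of the best strictly feasible static-sharing policy. The proof uses a constant $C$ that bounds the squared norm of the gradient at all times \cite[proof of Lemma~5]{GJ}. This bound is not listed among the hypotheses of the theorem. It does not follow from them either, because the gradient grows with the virtual queues.

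In this paper, we give a short proof of the theorem and settle the role of this bound. We do not prove the printed statement with no condition at all, since we show that statement to be false. We obtain all of its conclusions under the assumption used in \cite{GJ}, and also without that assumption for suitable stepsizes.

\subsection{Main Contributions}

Throughout, arrivals and channels are i.i.d.\ over time, and the quality functions have bounded values and slopes. As in the proof in \cite{GJ}, the quality constraint is a long-run average and QoE is measured in expectation.

\begin{enumerate}
\item We prove the theorem of \cite{GJ} for unmodified ABS when the gradients are bounded, even if only in mean square (Theorem~\ref{thm:main}(a)). One lemma replaces the original eight.
\item With a few more lines, we prove it without a gradient bound for the stepsizes $\theta/t$, where $\theta$ is below an explicit threshold that does not depend on $V$ (Theorem~\ref{thm:main}(b)). Over a known horizon of $M$ hyperperiods, unmodified ABS with stepsize $\theta/M$ has the corresponding guarantee (Theorem~\ref{thm:horizon}).
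\item We give a strictly feasible system in which ABS, run forever with any fixed stepsize and any $V$, almost surely gives no timeslots to half of the packets (Theorem~\ref{thm:counter}).
\end{enumerate}

\subsection{Organization of the paper}

Section~\ref{sec:related} credits the ideas that we use. Sections~\ref{sec:model} and~\ref{sec:opt} set up the model and the benchmark. Section~\ref{sec:abs} describes ABS and states its guarantees, and Section~\ref{sec:fixed} gives the counterexample. Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Related Work}\label{sec:related}

\subsection{Bandwidth sharing for real-time traffic}

Policies that revise the sharing in every period are studied in \cite{GJ22,GJ24}. The model, the ABS policy and the form of the guarantee considered here are due to \cite{GJ}. We know of no proof of that guarantee other than the original one.

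\subsection{Virtual queues and online gradient descent}

Our tools are standard. They are the drift-plus-penalty method \cite{Neely}, Zinkevich's telescoping bound for projected gradient steps \cite{Zink}, and the inequality satisfied by an optimal Lagrange multiplier \cite[Sec.~5.6]{BV}. We pass from second moments to almost sure convergence along the squares, as in a classical proof of the strong law; see \cite{NeelyAS} for results of this kind on queues.

The closest proof in spirit is that of Sinha and Vaze \cite{SV}. For adversarial constraints, they read both regret and constraint violation from a single inequality, whose right side is the regret on queue-weighted costs. Our Lemma~\ref{lem:key} follows this pattern. Yu, Neely and Wei \cite{YNW} treat i.i.d.\ constraints under a Slater condition, with queue-weighted gradients and a stepsize inversely proportional to the horizon, which is the scaling in Theorem~\ref{thm:horizon}. Neither work has a scheduling decision taken after the state is seen.

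\subsection{Two-stage online decisions}

Jiang \cite{Jiang} does have two stages: a budget is learned by gradient descent and is allocated once the state is known. His algorithm keeps the dual variables in a scaled simplex. In ABS their role is played by unbounded queues, so his analysis does not cover ABS.

\section{System Model}\label{sec:model}

We use the model of \cite{GJ}, with one index per client. There are finite sets $\mathcal O$ of operators and $\mathcal R$ of regions, and $N$ clients in all. The clients of operator $i$ in region $r$ form the set $\mathcal N_r^i$. In each period $k=1,2,\dots$, every operator owns $T$ timeslots in every region. Norms are Euclidean, and $x_+=\max(x,0)$ componentwise.

\textbf{Arrivals and channels:} In period $k$, client $n$ has $A_n(k)\in\{0,1\}$ packets and channel capacity $c_n(k)$. Together these form the \emph{state} of the period. States are i.i.d.\ over periods, and $\rho_n=\E A_n(k)>0$.

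\textbf{Resource allocation:} An \emph{allocation} in period $k$ is a real vector $\bm\tau\ge0$ of timeslots, with $\tau_n=0$ whenever $A_n(k)=0$.

\textbf{Quality of Experience:} A packet of client $n$ that receives $x\ge0$ timeslots has quality $Q_{n,k}(x)$, which depends on $k$ only through $c_n(k)$. Each $Q_{n,k}$ is increasing and concave. Its slope is at most $L$, and $|Q_{n,k}|\le q$ on $[0,|\mathcal O|T]$. Such constants exist for the smooth quality functions of \cite{GJ}, including its logarithmic model with bounded capacities. The total quality in period $k$ is
\[
u_k(\bm\tau)=\sum_n A_n(k)\,Q_{n,k}(\tau_n).
\]

\textbf{Quality guarantee:} Fix a target $Q_{min}$ and a margin $\alpha>0$. The \emph{deficit} of a packet is
\[
X_{n,k}(\bm\tau)=\big(Q_{min}+\alpha-Q_{n,k}(\tau_n)\big)_+ .
\]
Each client's average deficit per packet must be at most $0.05\alpha$. This keeps at least $95\%$ of its packets at quality $Q_{min}$ or better. Let $\bm y_k(\bm\tau)$ be the vector of excess deficits
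\[
y_{n,k}(\bm\tau)=A_n(k)\big(X_{n,k}(\bm\tau)-0.05\alpha\big).
\]
For allocations of at most $|\mathcal O|T$ timeslots per client, $|u_k|\le Nq$ and $|y_{n,k}|\le Y:=|Q_{min}|+\alpha+q$.

\subsection{Bandwidth Sharing Model}

A sharing vector $\bm S$ lists the number $S_r^{j\to i}$ of timeslots that operator $j$ gives to operator $i$ in region $r$, with $j=i$ allowed. Given tolerances $\zeta^{(i,j)}\ge0$, it must satisfy, for all $i,j,r$,
\begin{equation}\label{eq:omega}
\begin{gathered}
S_r^{j\to i}\ge0,\qquad \sum_{i'} S_r^{j\to i'}\le T,\\
\Big|\sum_{r'}\big(S_{r'}^{j\to i}-S_{r'}^{i\to j}\big)\Big|\le\zeta^{(i,j)}.
\end{gathered}
\end{equation}
These constraints define a compact convex set $\Omega$, whose diameter we call $D$. Under $\bm S$, an allocation must respect the budgets
\begin{equation}\label{eq:budget}
\sum_{n\in\mathcal N_r^i}\tau_n\le b_r^i(\bm S):=\sum_j S_r^{j\to i}\qquad\text{for all } i,r.
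\end{equation}
Conditions \eqref{eq:omega} and \eqref{eq:budget} are constraints (2), (3), (7) and (4) of \cite{GJ}.

\section{Optimizing QoE with Static Sharing}\label{sec:opt}

A \emph{stationary randomized policy with static sharing} fixes one vector $\bm S^\circ\in\Omega$. In period $k$, it applies a fixed rule to the current state and to fresh randomness, and obtains an allocation $\bm\tau^\circ(k)$ that respects the budgets of $\bm S^\circ$. Its QoE is $U^\circ=\E u_k(\bm\tau^\circ(k))$.

Fix $\kappa\in(0,1)$. We call such a policy a \emph{benchmark} if each client's expected deficit, given that it has a packet, is at most $0.05\alpha\kappa$. This is condition (20) of \cite{GJ}. With $\varepsilon=0.05\alpha(1-\kappa)$, it reads
\begin{equation}\label{eq:strict}
\E\, y_{n,k}(\bm\tau^\circ(k))\le-\varepsilon\rho_n\qquad\text{for all } n.
\end{equation}
The target $Q_{min}$ is \emph{strictly static feasible}, with constant $\kappa$, if a benchmark exists. We then write $U^*$ for the supremum of $U^\circ$ over all benchmarks.

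\section{The ABS Policy}\label{sec:abs}

Hyperperiod $t$ is the set of periods $\mathcal P_t=\{(t-1)H+1,\dots,tH\}$. ABS has a parameter $V>0$ and stepsizes $\eta_t>0$. In \cite{GJ}, all $\eta_t$ equal one constant $\eta$. The policy starts with virtual queues $\bm P(1)=\bm 0$ and with the no-sharing vector $\bm S_1$. Theorems~\ref{thm:main} and~\ref{thm:horizon} allow any $\bm S_1\in\Omega$.

\textbf{Scheduling:} In period $k\in\mathcal P_t$, ABS picks an allocation $\bm\tau(k)$ that minimizes
\[
F_k(\bm\tau)=-Vu_k(\bm\tau)+\langle\bm P(k),\bm y_k(\bm\tau)\rangle
\]
subject to the budgets of $\bm S_t$. This objective differs from that of \cite{GJ} by a term free of $\bm\tau$. Write $u(k)$, $\bm y(k)$ and $X_n(k)$ for the values of $u_k$, $\bm y_k$ and $X_{n,k}$ at $\bm\tau(k)$. The queues then become
\begin{equation}\label{eq:queue}
\bm P(k+1)=\big(\bm P(k)+\bm y(k)\big)_+ .
\end{equation}

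The scheduling problem is convex with affine constraints. Let $\lambda_r^i(k)\ge0$ be the optimal Lagrange multipliers of the budgets. This means that \emph{every} allocation $\bm\tau$, within budget or not, satisfies
\begin{equation}\label{eq:dual}
F_k(\bm\tau(k))\le F_k(\bm\tau)+\sum_{i,r}\lambda_r^i(k)\Big(\sum_{n\in\mathcal N_r^i}\tau_n-b_r^i(\bm S_t)\Big).
\end{equation}
The problem splits into one problem for each pair $(i,r)$. When a multiplier is not unique, as happens at a zero budget, we take the smallest one.

\textbf{Bandwidth sharing:} After hyperperiod $t$, ABS sets
\begin{equation}\label{eq:update}
\bm S_{t+1}=\Pi_\Omega(\bm S_t-\eta_t\bm g_t),\qquad
g_{t,r}^{j\to i}=-\sum_{k\in\mathcal P_t}\lambda_r^i(k),
\end{equation}
where $\Pi_\Omega$ is the Euclidean projection onto $\Omega$.

\subsection{Optimality of ABS policy}

The following constants do not depend on $V$:
\[
B=\frac{NY^2}{2},\quad G=|\mathcal O|^2|\mathcal R|HL^2,\quad \theta_0=\frac{\varepsilon}{GHNY}.
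\]
Let $K_n=\sum_{k\le K}A_n(k)$ be the number of packets of client $n$ in the first $K$ periods.

\begin{theorem}\label{thm:main}
Let $Q_{min}$ be strictly static feasible with constant $\kappa$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $\eta_t=\eta$ and $\E\|\bm g_t\|^2\le C$ for all $t$. Put $\beta=\eta C/(2H)$.
\item[(b)] $\eta_t=\theta/t$ with $0<\theta\le\theta_0$. Put $\beta=D^2/(2\theta H)$.
\end{enumerate}
Then ABS satisfies \eqref{eq:omega} and \eqref{eq:budget} in every period. Almost surely, every client $n$ has
\begin{equation}\label{eq:feas}
\limsup_{K\to\infty}\frac1{K_n}\sum_{k=1}^K A_n(k)X_n(k)\le0.05\alpha .
\end{equation}
Moreover,
\begin{equation}\label{eq:qoe}
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\E u(k)\ge U^*-\frac{B+\beta}{V}.
\end{equation}
\end{theorem}

Part (a) is Theorem~1 of \cite{GJ}, with the assumption of its proof made explicit and weakened to a mean-square bound. Statements \eqref{eq:feas} and \eqref{eq:qoe} are the forms of feasibility and optimality given in Lemmas~10 and~7 there, and the dependence on $\eta C$ is the same. As there, the gap is $O(1/V)$ when $\eta C$ stays bounded as $V$ grows. Our proof of (a) also works for $\kappa=1$, so that part needs no strictness. Part (b) assumes nothing about the gradients, and its $\beta$ does not depend on $V$.

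If the horizon is known, the stepsize can be kept constant.

\begin{theorem}\label{thm:horizon}
Let $Q_{min}$, $\theta$ and $\beta$ be as in Theorem~\ref{thm:main}(b). Run ABS for $K=MH$ periods with the constant stepsize $\eta=\theta/M$. Then \eqref{eq:omega} and \eqref{eq:budget} hold in every period, and
\[
\frac1K\sum_{k=1}^K\E u(k)\ge U^*-\frac{B+\beta}{V}-\frac{\theta GV}{M}.
\]
For fixed $V$ and $\theta$, every client $n$ has
\[
\E\Big(\frac1K\sum_{k=1}^K y_n(k)\Big)_+=O(K^{-1/2}).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. Three changes make the proof shorter than the original.
\begin{itemize}
\item We put the benchmark's own allocation into \eqref{eq:dual}. The optimal value of the scheduling problem is never studied as a function of $\bm S$. We therefore need neither its derivative nor its convexity \cite[Lemmas~3 and~4]{GJ}, and no exchange of gradient and expectation.
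\item We add one-period inequalities along a sample path and take expectations last. This avoids the conditional $H$-period drift and its correction for queue movement within a hyperperiod \cite[Lemma~5]{GJ}.
\item We keep the final squared queue length in the inequality and read feasibility from it. This replaces the bound on time-averaged queues and its conversion into a bound on the final queue \cite[Lemmas~6, 8 and~9]{GJ}.
\end{itemize}

\section{Performance with a Fixed Stepsize}\label{sec:fixed}

We now show that the gradient bound cannot be deleted from Theorem~\ref{thm:main}(a), however small $\eta$ is.

\subsection{Settings}

Take one region and two operators with one client each. Let $T=H=1$, and let every tolerance $\zeta^{(i,j)}$ be $1$. The clients receive packets independently, with probability $1/2$ each. Channels are constant, and
\[
Q_{n,k}(x)=\ln(1+x),\qquad Q_{min}=\alpha=\tfrac12\ln2 .
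\]
Without sharing, every packet can be given quality $\ln2$ and deficit zero. Hence $Q_{min}$ is strictly static feasible with every $\kappa$, and $U^*\ge\ln2$.

\subsection{Results}

\begin{theorem}\label{thm:counter}
In this system, run ABS with any $V>0$ and any fixed stepsize $\eta>0$. Almost surely, a long-run fraction $1/2$ of each client's packets receives no timeslots, each client's average deficit tends to $\alpha$, and $\frac1K\sum_{k\le K}u(k)\to\frac12\ln3$.
\end{theorem}

The average deficit is thus twenty times the permitted value. By bounded convergence, the expected QoE falls short of $U^*$ by at least $\frac12\ln\frac43$, whatever $V$ is. The cause is that a rare run of arrivals eventually makes both queues long. From then on the gradient steps overshoot, and all the bandwidth goes to the client that was last starved. The proof is in Appendix~\ref{app:counter}.

\section{Conclusion}\label{sec:conclusion}

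The feasibility and the $O(1/V)$ optimality of ABS follow from one inequality, provided that the gradients are bounded or the stepsize is a small enough multiple of $1/t$. A constant stepsize also works if it is matched to a known horizon, but no fixed stepsize is safe in general over an unbounded one. We have not optimized the threshold $\theta_0$, and it would be useful to know how far it can be raised.

\appendices

\section{Proof of Theorems \ref{thm:main} and \ref{thm:horizon}}\label{app:main}

Constraints \eqref{eq:omega} and \eqref{eq:budget} hold by construction. Fix a benchmark $(\bm S^\circ,\bm\tau^\circ)$ and run it on the same states as ABS. Let $W(k)=\sum_nA_n(k)P_n(k)\ge0$.

\begin{lemma}\label{lem:key}
For deterministic stepsizes $\eta_1\ge\dots\ge\eta_M>0$ and $K=MH$,
\begin{multline}\label{eq:key}
\tfrac12\E\|\bm P(K+1)\|^2+V\sum_{k=1}^K\big(U^\circ-\E u(k)\big)\\
\le BK+\frac{D^2}{2\eta_M}
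+\sum_{t=1}^M\E\Big[\frac{\eta_t}2\|\bm g_t\|^2-\varepsilon\sum_{k\in\mathcal P_t}W(k)\Big].
\end{multline}
\end{lemma}

\begin{proof}
Let $k\in\mathcal P_t$. Square \eqref{eq:queue}, and then apply \eqref{eq:dual} to $\bm\tau^\circ(k)$, which respects the budgets of $\bm S^\circ$:
\begin{align}
&\tfrac12\|\bm P(k+1)\|^2-\tfrac12\|\bm P(k)\|^2-Vu(k)\le B+F_k(\bm\tau(k))\nonumber\\
&\quad\le B+F_k(\bm\tau^\circ(k))+\sum_{i,r}\lambda_r^i(k)\big(b_r^i(\bm S^\circ)-b_r^i(\bm S_t)\big).\label{eq:one}
\end{align}
Over $k\in\mathcal P_t$, the last term adds up to $\langle\bm g_t,\bm S_t-\bm S^\circ\rangle$, by \eqref{eq:update}. Put $d_t=\|\bm S_t-\bm S^\circ\|^2\le D^2$. Projection onto $\Omega$ does not increase the distance to $\bm S^\circ$, so $d_{t+1}\le\|\bm S_t-\eta_t\bm g_t-\bm S^\circ\|^2$. That is,
\[
\langle\bm g_t,\bm S_t-\bm S^\circ\rangle\le\frac{d_t-d_{t+1}}{2\eta_t}+\frac{\eta_t}2\|\bm g_t\|^2 .
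\]
Since $1/\eta_t$ is nondecreasing, summation by parts gives $\sum_{t\le M}(d_t-d_{t+1})/\eta_t\le D^2/\eta_M$.

Finally, $\bm P(k)$ is independent of the state of period $k$ and of the benchmark's randomness. Hence \eqref{eq:strict} gives
\[
\E F_k(\bm\tau^\circ(k))\le-VU^\circ-\varepsilon\,\E W(k).
\]
Sum \eqref{eq:one} over $k\le K$ and take expectations.
\end{proof}

We next show that, in each case, the right side of \eqref{eq:key} is at most
\begin{equation}\label{eq:rhs}
(B+\beta)K+R_M,\qquad\text{where } R_M=o(M).
\end{equation}

\textbf{Bounded gradients:} In Theorem~\ref{thm:main}(a), drop the terms $W(k)$. This gives \eqref{eq:rhs} with $R_M=D^2/(2\eta)$.

\textbf{Small stepsizes:} In Theorems~\ref{thm:main}(b) and~\ref{thm:horizon}, we have $\eta_t\le\theta/t$ for $t\le M$, and $D^2/(2\eta_M)=\beta K$.

The function $F_k$ is Lipschitz in each coordinate with constant $\Lambda=L(V+W(k))$. So, for a multiplier $\lambda\ge\Lambda$, the Lagrangian of the pair $(i,r)$ is minimized at $\bm\tau=\bm 0$. On that range the dual function is a constant minus $\lambda b_r^i(\bm S_t)$, which is nonincreasing. Its smallest maximizer $\lambda_r^i(k)$ is therefore at most $\Lambda$.

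Also, a queue grows by at most $Y$ per period, so $W(k)\le NYHt$ for $k\in\mathcal P_t$. Thus $\eta_tGW(k)\le\theta GNYH\le\varepsilon$. Applying Cauchy--Schwarz to each of the $|\mathcal O|^2|\mathcal R|$ components of $\bm g_t$, we get
\begin{align*}
\frac{\eta_t}2\|\bm g_t\|^2&\le\eta_tG\sum_{k\in\mathcal P_t}\big(V^2+W(k)^2\big)\\
&\le\eta_tGHV^2+\varepsilon\sum_{k\in\mathcal P_t}W(k).
\end{align*}
This gives \eqref{eq:rhs} with $R_M=GHV^2\sum_{t\le M}\eta_t$. That is $O(\log M)$ in Theorem~\ref{thm:main}(b), and equals $\theta GHV^2$ in Theorem~\ref{thm:horizon}.

\textbf{Optimality:} Drop the queue term in \eqref{eq:key}, use \eqref{eq:rhs}, divide by $VK$, and take the supremum over benchmarks. This proves the QoE bound of Theorem~\ref{thm:horizon}, and it proves \eqref{eq:qoe} along multiples of $H$. Since $u(k)$ is bounded, \eqref{eq:qoe} follows.

\textbf{Feasibility:} Since $|U^\circ-\E u(k)|\le2Nq$, the same two bounds give $\E\|\bm P(K+1)\|^2=O(K)$ for $K=MH$. By \eqref{eq:queue},
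\begin{equation}\label{eq:sumy}
\sum_{k=1}^Ky_n(k)\le P_n(K+1)\qquad\text{for every } K.
\end{equation}
Jensen's inequality now completes Theorem~\ref{thm:horizon}.

For Theorem~\ref{thm:main}, the numbers $\E\|\bm P(K+1)\|^2/K^2$ are summable along $K=m^2H$. Hence $\bm P(K+1)/K\to\bm0$ almost surely along this sequence. Between consecutive terms, a queue moves by at most $(2m+1)HY=o(m^2)$, so the limit holds along all $K$. Divide \eqref{eq:sumy} by $K_n$ and use the strong law $K_n/K\to\rho_n>0$ to obtain \eqref{eq:feas}. \hfill$\square$

\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}

\textbf{The dynamics:} Client $n$ belongs to operator $n$. If it has a packet, it uses its whole budget $b^n\in[0,2]$. Its smallest multiplier is minus the right derivative of its cost at $b^n$:
\[
\lambda^n=A_n\,\frac{V+P_n\mathbf 1\{b^n<1\}}{1+b^n}.
\]
The last constraint in \eqref{eq:omega} is vacuous here, so $\Omega$ is a product of two triangles. Since $\lambda^1,\lambda^2\ge0$, the update \eqref{eq:update} preserves $S^{j\to1}+S^{j\to2}=1$. It adds $\eta(\lambda^1-\lambda^2)/2$ to each $S^{j\to1}$ and clips the result to $[0,1]$.

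Call a client the \emph{holder} if its budget is $2$, and put $m=\lceil6/(\eta V)\rceil$. We use two facts.
\begin{enumerate}
\item[(i)] After $m$ consecutive periods in which only client $n$ has a packet, $n$ is the holder. Indeed, in those periods $\lambda^n\ge V/3$ and the other multiplier is $0$.
\item[(ii)] Suppose that there is a holder and that both queues are at least $2/\eta$. If the other client has a packet, it becomes the holder, because its multiplier exceeds the holder's by at least $2/\eta$. Otherwise its multiplier is $0$ and the holder stays. We call this the \emph{switching rule}.
\end{enumerate}

\textbf{Long queues persist:} Consider a process that obeys the switching rule forever, whatever its queues are. The holder and the current arrivals form an irreducible Markov chain on eight states, with uniform stationary law. So, almost surely, each client has a packet and no timeslots in a quarter of the periods, and a packet and two timeslots in another quarter. These packets have qualities $0$ and $\ln3$, and deficits $2\alpha$ and $0$. This yields the three limits in the theorem. As there are only countably many starting times, it suffices to show that the event
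\[
\mathcal E=\{\text{ABS obeys the switching rule from some period on}\}
\]
has probability one.

In the process just described, the partial sums of each $y_n(k)$ grow at rate $(1.95\alpha-0.05\alpha)/4>0$, so they are almost surely bounded below. Start it with client $1$ as holder. Choose an integer $J\ge2/\eta$ such that, with probability at least $1/2$, all partial sums of both clients are at least $2/\eta-J$.

Now suppose that ABS reaches a state in which client $1$ is the holder and both queues are at least $J$. We have $P_n(k+1)\ge P_n(k)+y_n(k)$. By induction and (ii), with probability at least $1/2$ both queues stay at or above $2/\eta$ and ABS obeys the switching rule forever.

\textbf{Long queues occur:} An \emph{$n$-block} consists of $m$ periods in which only the other client has a packet, followed by one in which only $n$ has a packet. By (i), that last packet gets no timeslots. The block thus raises $P_n$ by $1.95\alpha>1/2$, and it lowers the other queue by at most $m$.

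Take $2\big(J+(2J+1)m\big)$ $1$-blocks, then $2J$ $2$-blocks, and then $m$ periods in which only client $1$ has a packet. After any history, this pattern leaves client $1$ as the holder with both queues at least $J$. It has a fixed length $\ell$ and probability $4^{-\ell}$.

Hence the conditional probability of $\mathcal E$, given the first $k$ periods, is at least $4^{-\ell}/2$ for every $k$. By L\'evy's zero--one law, these conditional probabilities converge almost surely to the indicator of $\mathcal E$. So $\mathcal E$ has probability one. \hfill$\square$

\begin{thebibliography}{10}

\bibitem{GJ}
S.~A. George and V.~Joseph, ``Adaptive bandwidth sharing for optimizing QoE of real-time video,'' arXiv:2506.09197, 2025.

\bibitem{GJ22}
S.~A. George and V.~Joseph, ``Optimizing bandwidth sharing for real-time traffic in wireless networks,'' arXiv:2211.06666, 2022.

\bibitem{GJ24}
S.~A. George and V.~Joseph, ``Maximizing real-time video QoE via bandwidth sharing under Markovian setting,'' arXiv:2401.10681, 2024.

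\bibitem{Neely}
M.~J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{Zink}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.

\bibitem{BV}
S.~Boyd and L.~Vandenberghe, \emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem{NeelyAS}
M.~J. Neely, ``Queue stability and probability 1 convergence via Lyapunov optimization,'' arXiv:1008.3519, 2010.

\bibitem{SV}
A.~Sinha and R.~Vaze, ``Optimal algorithms for online convex optimization with adversarial constraints,'' in \emph{Proc. NeurIPS}, 2024, arXiv:2310.18955.

\bibitem{YNW}
H.~Yu, M.~J. Neely, and X.~Wei, ``Online convex optimization with stochastic constraints,'' arXiv:1708.03741, 2017.

\bibitem{Jiang}
J.~Jiang, ``Constrained online two-stage stochastic optimization: Near optimal algorithms via adversarial learning,'' arXiv:2302.00997, 2023.

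\end{thebibliography}

\end{document}
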